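# Multilevel Stochastic Variance-Reduced Heavy Ball Power Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a variance-reduced heavy ball power iteration for PCA whose number of parallel iterations can be far below the accelerated rate. Let $\Delta$ be the relative eigen-gap and $r$ the stable rank of the data. Existing heavy ball methods take about $\Delta^{-1/2}$ iterations. Within the variance-reduced runtime $\tilde O(d(n+r/\Delta^2))$, our algorithm takes $\tilde O(\min\{r^{1/4},\Delta^{-1/2}\})$ iterations. It converges linearly for any mini-batch size and from any initial vector not orthogonal to the first eigenvector. The guarantee holds for the ratio of expectations studied by Kim and Klabjan and, with high probability, for the error itself. We derive a general trade-off between runtime and iterations. We also prove that it is optimal up to logarithmic factors among algorithms that use only exact and freshly sampled matrix-vector products.

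## 1 Introduction

Given data vectors $a_1,\dots,a_n\in\mathbb R^d$, principal component analysis (PCA) asks for the first eigenvector $u_1$ of $C=\frac1n\sum_i a_ia_i^T$. Let $\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $C$, with orthonormal eigenvectors $u_k$. We scale the data so that $1/2\le\lambda_1\le1$ and fix $0<\Delta\le\lambda_1-\lambda_2$. Then $r=\max\{1,\operatorname{tr}C\}$ is the stable rank up to a factor of two. The error of a vector $w$ is
$$\mathcal E(w)=\frac{\|Pw\|^2}{(u_1^Tw)^2},\qquad P=I-u_1u_1^T .$$

We measure two resources. The *cost* counts a product with one sample as $1$ and an exact product with $C$ as $n$, so the runtime is about $d$ times the cost. An *iteration* is a batch of products whose input vectors are all chosen before any of them is answered. The number of iterations governs the time on a parallel machine. The notation $\tilde O$ hides factors polylogarithmic in $n$, $d$, $1/\Delta$, the inverse failure probability and $2+\mathcal E(w_0)$, where $w_0$ is the initial vector. In this section it also hides one factor $\log(1/\epsilon)$, where $\epsilon$ is the target error.

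Power iteration takes $\tilde O(1/\Delta)$ iterations, each of cost $n$. Heavy ball momentum (Power+M) lowers their number to $\tilde O(\Delta^{-1/2})$ (Xu et al., 2018). Variance reduction separates $n$ from $\Delta$ in the cost (Johnson & Zhang, 2013; Shamir, 2015). VR Power+M (Xu et al., 2018) combines the two ideas, but requires a large mini-batch and a good initial vector.

Kim & Klabjan (2019) removed both requirements with VR HB Power. Their main theorem states that, for a small enough step size and a momentum computed from $\lambda_2$, the outer iterates satisfy
$$\frac{E\|Pw_s\|^2}{E(u_1^Tw_s)^2}\le\rho^s\,\mathcal E(w_0)\tag{1}$$
for some $\rho<1$. Kim & Klabjan (2020) later made the parameters explicit. Inequality (1) does not by itself bound the error of a run, because its denominator may be dominated by rare outcomes.

Shift-and-invert methods (Garber et al., 2016) have cost $\tilde O(n+r/\Delta^2)$ and, with acceleration, $\tilde O(Q_0)$ for $Q_0=n+n^{3/4}r^{1/4}\Delta^{-1/2}$. Their solvers admit mini-batches (Allen-Zhu, 2018), but the resulting iteration bounds are again at least $\Delta^{-1/2}$. For matrix-vector algorithms, this many iterations are necessary in high dimension (Simchowitz et al., 2018). Block power iteration with $O(r)$ vectors takes $\tilde O(1)$ iterations, but costs $\tilde O(nr)$.

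In this paper, we go below $\Delta^{-1/2}$ iterations while keeping the variance-reduced cost. For example, when $n=r/\Delta^2$, our algorithm runs in nearly linear time with $\tilde O(r^{1/4})$ iterations, however small the gap is. To our knowledge, the best earlier bound at this runtime is $\tilde O(\Delta^{-1/2})$. Table 1 gives the comparison.

**Table 1.** Bounds up to logarithmic factors. Here $\sigma^2$ is the variance of one sample as defined in the respective paper, and "ratio" means a bound of the form (1).

| Algorithm | Cost | Iterations | Guarantee |
|---|---|---|---|
| Power+M | $n\Delta^{-1/2}$ | $\Delta^{-1/2}$ | deterministic, global |
| Block power | $nr$ | $1$ | probabilistic, random start |
| VR Power+M | $n+\sqrt d\,\sigma^2/\Delta^2$ | $\Delta^{-1/2}$ | probabilistic, local |
| VR HB Power | $n+\sigma^2/\Delta^2$ | $\Delta^{-1/2}$ | ratio, global |
| Accelerated shift-and-invert | $Q_0$ | $\Delta^{-1/2}$ or more | probabilistic, random start |
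| **This paper** | $n+r/\Delta^2$ | $\min\{r^{1/4},\Delta^{-1/2}\}$ | ratio and probabilistic, global |
| **This paper** | any $Q\in[Q_0,nr]$ | $1+\Delta^{-1/2}\min\{1,(r^2/Q)^{1/4}\}$ | ratio and probabilistic, global |

The algorithm first spends part of its budget on an explicit preconditioner that resolves the top of the spectrum down to a scale $\tau$. Momentum then handles the remaining ratio $\tau/\Delta$.

Several ingredients have precedents. Sketched or subsampled preconditioners have been used for regression (Gonen et al., 2016; Dereziński et al., 2024) and for eigenvectors (Garber et al., 2017; Xu & Lu, 2025). Summing over scales follows Bramble et al. (1990), and halving a shift level by level follows Kapralov et al. (2014). We take the shifted inverse and its warm start from Garber et al. (2016), and randomized debiasing from Rhee & Glynn (2015). Perturbed momentum recurrences are studied by Xu et al. (2018) and Aguié et al. (2026). Our lower bound builds on the Wishart conditioning argument of Braverman et al. (2020) and on a rarely informative oracle as in Arjevani et al. (2023).

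We make three contributions.

1. We construct a multilevel preconditioner from noisy products in $\tilde O(1)$ iterations, at a cost that adapts to the spectrum.
2. For the resulting algorithm, we prove a bound of the form (1) with an explicit rate, together with a high-probability bound on the error at all steps simultaneously. This gives the last two rows of Table 1. A lower bound on the gap replaces knowledge of $\lambda_2$.
3. We prove a matching lower bound on the number of iterations for randomized algorithms based on exact and sampled products.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 treats parameter estimation and runtime. All proofs are in the supplementary material.

## 2 Algorithm

We work under two assumptions.

**(A1)** A *sampled product* returns $\hat Cv$ for a fresh copy of a symmetric random matrix $\hat C$ with $E\hat C=C$ and $\|E\hat C^2\|\le\sigma^2$, where $\sigma\ge1$.

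**(A2)** For some $r$ with $\max\{1,\operatorname{tr}C\}\le r\le d$, we have a matrix $Z$ with $\tilde O(r)$ columns such that $C-I/8\preceq ZZ^T\preceq2I$ and $\|Z\|_F^2\le r$.

For PCA, draw $i$ with probability proportional to $\|a_i\|^2$, and set $z=\sqrt{\operatorname{tr}C}\,a_i/\|a_i\|$ and $\hat C=zz^T$. Then $E\hat C^2=(\operatorname{tr}C)C$, so (A1) holds with $\sigma^2=r\le n$. With $k=O(r\log(d/\delta))$ such draws, $Z=k^{-1/2}[z_1\cdots z_k]$ satisfies (A2) with probability $1-\delta$ by Lemma A.3(a). For any other sampling scheme, including the uniform one of Kim & Klabjan (2019), we may take $Z=I$ and $r=d$.

Given an upper estimate $\bar\lambda\in[\lambda_1,1]$, define
$$H(h)=(\bar\lambda+h)I-C,\qquad 0<h\le1,$$
so that $hI\preceq H(h)\preceq2I$. We fix $\kappa=22000$ and make no attempt to optimize constants.

We first need an approximate block product $\operatorname{Prod}(V,\nu)$ for $V=[v_1\cdots v_k]$. For each column $v_i$, draw $\lceil14\sigma^2\nu^{-2}\log((d+k)/\delta')\rceil$ sampled products. Replace by zero those of norm greater than $2\sigma^2\|v_i\|/\nu$, and average. This takes one iteration.

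Algorithm 1 approximates $H(\tau)^{-1}$. Level $j$ adds a low-rank term for the eigenvalues within about $2^{-j}$ of $\bar\lambda$. Fine levels need accurate products, but they use few columns when few eigenvalues are that close.

> **Algorithm 1: Multilevel preconditioner**
>
> **Parameters:** resolution $\tau\in(0,1]$, failure probability $\delta$, a small absolute constant $c_0$.
>
> Set $J=\lfloor\log_2(1/\tau)\rfloor$, $\xi=c_0/(J+1)$ and $\ell=\log(6(J+1)/\delta)$.
>
> Set $q=\lceil2\kappa\log(1/(\xi^2\tau))\rceil$, $\delta'=\delta/(4q(J+1))$, $B_0=I$ and $\omega_0=\|Z\|_F^2+\ell$.
>
> **For** $j=1,\dots,J$:
> 1. Set $h_j=2^{-j}$ and $k_j=\lceil\xi^{-3}\omega_{j-1}\rceil$. Draw $G_j$ with $k_j$ columns and independent $N(0,1/k_j)$ entries.
> 2. Define $\mathcal S_j(U)=h_jX_q$, where $X_0=0$ and
> $$X_{i+1}=X_i+\tfrac1{11}B_{j-1}\big(U-(\bar\lambda+h_j)X_i+\operatorname{Prod}(X_i,\xi^2h_j)\big).$$
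> 3. Compute $V_j=\mathcal S_j(ZG_j)$ and $Y_j=\mathcal S_j(V_j)$.
> 4. Set $B_j=B_{j-1}+Y_jY_j^T/h_j$ and $\omega_j=\|V_j\|_F^2+\ell$.
>
> **Return** $B=B_J/11$ in factored form.

Algorithm 2 runs heavy ball power iteration on
$$M=(h+\Delta)H(h)^{-1},\qquad \Delta\le h\le\tau .$$
Products with $M$ are estimated by preconditioned variance-reduced heavy ball epochs. For mini-batch size $b$, their momentum $\beta$, step size $\eta$ and length $m$ are given by
$$\alpha=\min\Big\{\sqrt{\frac{h}{2\kappa\tau}},\ \frac{bh^2}{2560\kappa\sigma^2}\Big\},\quad\beta=(1-\alpha)^2,\quad\eta=\frac{2\kappa\tau\alpha^2}{h},\quad m=\Big\lceil\frac3\alpha\Big\rceil.\tag{2}$$

> **Algorithm 2: Multilevel VR HB Power**
>
> **Parameters:** shift $h$, mini-batch size $b$, epoch count $p$, preconditioner $B$.
>
> **Epoch$(w,x_0)$:** Compute $\tilde g=Cx_0$ and set $x_{-1}=x_0$. For $t=0,\dots,m-1$, let $C_t$ be the average of $b$ fresh copies of $\hat C$, and set
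> $$g_t=\tilde g+C_t(x_t-x_0),$$
> $$x_{t+1}=x_t+\eta B\big(w-(\bar\lambda+h)x_t+g_t\big)+\beta(x_t-x_{t-1}).$$
> Return $x_m$.
>
> **Estimator $\mathcal R(w)$:** Set $x^{(0)}=\dfrac{w^Tw}{w^TH(h)w}\,w$, or $0$ if $w=0$. Draw $L\ge1$ with $\Pr(L=i)=2^{-i}$. Compute $x^{(i)}=\operatorname{Epoch}(w,x^{(i-1)})$ for $1\le i\le p+L$. Return
> $$(h+\Delta)\big[x^{(p)}+2^L\big(x^{(p+L)}-x^{(p+L-1)}\big)\big].$$
>
> **Outer loop:** Set $w_1=\mathcal R(w_0)$, and $w_{s+1}=2\mathcal R(w_s)-w_{s-1}$ for $s\ge1$.

## 3 Convergence Analysis

Write $H=H(h)$ and $\|x\|_H^2=x^THx$. The cost of the preconditioner is governed by
$$\Phi(\tau)=r+\sum_{k:\ \lambda_k>1/4}\frac1{(\tau+\lambda_1-\lambda_k)^2}.$$
At most $4r$ eigenvalues exceed $1/4$, so $\tau^{-2}\le\Phi(\tau)\le5r\tau^{-2}$.

**Lemma 3.1.** *With probability at least $1-\delta$, Algorithm 1 returns $B$ with*
$$B\preceq H(\tau)^{-1}\preceq\kappa B\tag{3}$$
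*in $\tilde O(1)$ iterations at cost $\tilde O(\sigma^2\Phi(\tau))$, and $\sum_jk_j=\tilde O(r)$. If $\tau=1$, then (3) always holds and the cost is zero.*

Under (3), the inner loop faces condition number $O(\tau/h)$ instead of $O(1/h)$. The next lemma concerns a single epoch.

**Lemma 3.2.** *Assume (3). For any $b\ge1$, $w$ and $x_0$,*
$$E\|x_m-H^{-1}w\|_H^2\le\tfrac14\|x_0-H^{-1}w\|_H^2 .$$

By (2), $m=O\big(\sqrt{\tau/h}+\sigma^2/(bh^2)\big)$. Preconditioning therefore shortens the epoch without raising the number $O(\sigma^2/h^2)$ of samples that it requires.

**Lemma 3.3.** *Assume (3). For any $w$, we have $E\,\mathcal R(w)=Mw$ and*
$$\big(E\|\mathcal R(w)-Mw\|^2\big)^{1/2}\le12\cdot2^{-p}h^{-1/2}\|Pw\| .$$

The noise thus vanishes as $w$ aligns with $u_1$. These three lemmas hold for every $\bar\lambda\in[\lambda_1,1]$ and $0<\Delta\le h\le\tau\le1$, and they do not use the eigen-gap. The gap enters in the result for the whole algorithm.

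**Theorem 3.4.** *Assume (3) and $\lambda_1\le\bar\lambda\le\min\{1,\lambda_1+\Delta/2\}$. Run Algorithm 2 with any mini-batch size, from any $w_0$ with $u_1^Tw_0\ne0$. Let $p\ge12+\log_2(\Theta/\Delta)$ for some $\Theta\ge1$, and set $\rho=\exp(-\frac12\sqrt{\Delta/h})$.*

*(i) For every $s\ge0$,*
$$\frac{E\|Pw_s\|^2}{E(u_1^Tw_s)^2}\le7\rho^s\,\mathcal E(w_0).$$

*(ii) If $\Theta\ge\max\{1,\sqrt{\mathcal E(w_0)}\}/\delta$, then with probability at least $1-\delta$,*
$$\mathcal E(w_s)\le12\rho^s\,\mathcal E(w_0)\quad\text{for all }s\ge0 .$$

Part (i) is the counterpart of (1), and its parameters likewise do not depend on $w_0$. Part (ii) controls the run itself. The following totals include building $B$ and finding $\bar\lambda$ as in Section 4.

**Corollary 3.5.** *Let $\Delta\le h\le\tau\le1$, $b=\lceil\sigma^2h^{-3/2}\tau^{-1/2}\rceil$ and $\epsilon\le1/2$. With probability at least $1-\delta$, we obtain $\mathcal E(w_s)\le\epsilon$ with*
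$$\tilde O\Big(\sqrt{\frac\tau\Delta}\,\log\frac1\epsilon\Big)\ \text{iterations and cost}\ \ \tilde O\Big(\sigma^2\Phi(\tau)+\Big(n+\frac{\sigma^2}{h^2}\Big)\sqrt{\frac h\Delta}\,\log\frac1\epsilon\Big).$$
*The term $\sigma^2\Phi(\tau)$ is absent if $\tau=1$. In particular, omitting the factor $\log(1/\epsilon)$:*

*(a) Cost $\tilde O(n+\sigma^2/\Delta^2)$ suffices for $\tilde O(\min\{r^{1/4},\Delta^{-1/2}\})$ iterations.*

*(b) Cost $\tilde O(n+\sigma^2\Phi(\Delta))$ suffices for $\tilde O(1)$ iterations.*

*(c) If $\sigma^2\le n$ and $n+n^{3/4}\sqrt{\sigma/\Delta}\le Q\le nr$, cost $\tilde O(Q)$ suffices for $\tilde O(1+D(Q))$ iterations, where*
$$D(Q)=\min\Big\{\Delta^{-1/2},\ \Big(\frac{r\sigma^2}{Q\Delta^2}\Big)^{1/4}\Big\}.$$

Part (b) shows that the exponent $1/4$ arises from clustered spectra. Suppose that $r\le\Delta^{-2}$, and that $\lambda_1-\lambda_k\ge\sqrt{k-1}\,\Delta$ whenever $\lambda_k>1/4$. Then $\Phi(\Delta)=\tilde O(\Delta^{-2})$, so $\tilde O(1)$ iterations suffice at the cost in (a).

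In the worst case, the trade-off cannot be improved by algorithms that use only products.

**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. Let $d=r$, $\sigma\ge1$ and $0<Q\le cnr$. Consider a randomized algorithm that accesses $C$ only through exact and sampled products, with cost at most $Q$ and at most $D$ iterations. Suppose it returns $w$ with $\mathcal E(w)\le\Delta$ with probability at least $2/3$, whenever $1/2\le\lambda_1\le1$, $\lambda_1-\lambda_2\ge\Delta$, and $\hat C\succeq0$ satisfies (A1). Then*
$$D+1\ge c\min\{D(Q),r\}.$$

In the range of part (c), $Q^4\ge n^3\sigma^2/\Delta^2$, and hence $D(Q)^4\le rQ^3/n^3\le r^4$. The two bounds therefore match up to logarithmic factors throughout that range when $Q\le cnr$. Taking $n=\lceil\sigma^2/\Delta^2\rceil$ shows that the exponent in (a) is optimal.

This model contains VR Power+M, VR HB Power, and our algorithm with $Z=I$. The hard samples are not rank one, so the theorem does not constrain algorithms that manipulate the data vectors directly.

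## 4 Practical Considerations

The scaling $1/2\le\lambda_1\le1$ needs only a factor-two estimate of $\lambda_1$. This is provided by $O(\log(d/\delta))$ power iterations from a random vector.

To find $\bar\lambda$, start with $\bar\lambda=1$ and $g=1/2$. While $g>\Delta/2$, perform the following test.

1. Set $\Delta'=2g/3$, $h'=\max\{h,\Delta'\}$ and $\tau'=\max\{\tau,\Delta'\}$.
2. Run Algorithms 1 and 2 with these values and the same $b$, for $S$ outer steps from a uniformly random unit vector.
3. If $\|w_S\|\le2$, decrease $\bar\lambda$ by $g/3$. In either case, replace $g$ by $2g/3$.

**Proposition 4.1.** *For suitable $S=\tilde O(\sqrt{h/\Delta})$ and $p=\tilde O(1)$, this procedure returns $\bar\lambda\in[\lambda_1,\min\{1,\lambda_1+\Delta/2\}]$ with probability at least $1-\delta$, after $O(\log(2/\Delta))$ tests.*

For PCA, cost translates into runtime. Applying $B$ or $Z$ to a vector takes $\tilde O(dr)$ operations. In Corollary 3.5, each such application accompanies at least $\sigma^2=r$ sampled products. The runtime is therefore $\tilde O(d)$ times the cost. An iteration consists of matrix products, sums and norms, so the parallel depth is $\tilde O(1)$ times the number of iterations. The price is $\tilde O(dr)$ memory for $B$, whereas VR HB Power needs only $O(d)$ working memory. All statements assume exact arithmetic.

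Direct access to the data permits a further gain. By Lemma A.3(a), all columns in $\operatorname{Prod}(V,\nu)$ can share one set of $\tilde O(r/\nu^2)$ samples with the same accuracy guarantee. Split the resulting products into $r\times r$ blocks, and multiply each pair in time $O(r^{2.38})$ (Coppersmith & Winograd, 1990). Algorithm 1 then runs in time $\tilde O(dr^{1.38}/\tau^2)$. Choosing $h=\Delta$ and $\tau=\min\{1,r^{0.19}\Delta\}$ gives $\tilde O(r^{0.095})$ iterations within the runtime of part (a).

## 5 Conclusion

With a multilevel preconditioner, variance-reduced heavy ball power iteration needs $\tilde O(\min\{r^{1/4},\Delta^{-1/2}\})$ iterations at the usual variance-reduced runtime. Convergence is global and linear for every mini-batch size, both as a ratio of expectations and with high probability. The trade-off between cost and iterations is optimal up to logarithmic factors for exact and sampled products. The constants are large, and we have not evaluated the method numerically.

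## A Supplementary Material

### A.1 Main Results

**Proof of Lemma 3.1.** Set $h_0=1$ and define
$$H_j=H(h_j),\quad R_j=h_jH_j^{-1},\quad F_j=h_j^{3/2}H_j^{-2},\quad\Sigma_j=R_jZZ^TR_j,\quad\bar\omega_j=\operatorname{tr}\Sigma_j+\ell .$$
The matrices $R_j$ commute, have norm at most $1$, and satisfy $R_j\preceq R_{j-1}\preceq2R_j$. Hence $\|\Sigma_j\|\le2$ and $\bar\omega_j\le\bar\omega_{j-1}\le4\bar\omega_j$.

We work on the event that Lemma A.4 holds for every call of Prod and that Lemma A.3(b) holds for every $R_jZG_j$. Applying these lemmas conditionally on the past, the failure probability is at most $2qJ\delta'+3Je^{-\ell}\le\delta$. We prove by induction that
$$10^{-3}H_j^{-1}\preceq B_j\preceq11H_j^{-1},\qquad\bar\omega_j/4\le\omega_j\le4\bar\omega_j.\tag{4}$$
For $j=0$, this follows from $I\preceq H_0\preceq2I$. Assume it up to level $j-1$.

*Accuracy of $\mathcal S_j$.* Since $H_j\preceq H_{j-1}\preceq2H_j$, the spectrum of $\mathcal A=H_j^{1/2}B_{j-1}H_j^{1/2}/11$ lies in $[1/\kappa,1]$. The errors $E_i=H_j^{1/2}(X_i-H_j^{-1}U)$ satisfy
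$$E_{i+1}=(I-\mathcal A)E_i+\mathcal AH_j^{-1/2}N_i,\qquad\|N_i\|\le\xi^2h_j\|X_i\|,$$
where $N_i$ is the error of Prod. Therefore
$$\|E_{i+1}\|\le(1-1/\kappa+\xi^2)\|E_i\|+\xi^2\sqrt{h_j}\,\|H_j^{-1}U\| .$$
We have $\|E_0\|\le\sqrt2\|H_j^{-1}U\|$ and, for small $c_0$, $\xi^2\le1/(2\kappa)$. The choice of $q$ then gives $\|E_q\|\le\xi_1\sqrt{h_j}\|H_j^{-1}U\|$ with $\xi_1=3\kappa\xi^2$. Equivalently,
$$\|R_j^{-1/2}(\mathcal S_j(U)-R_jU)\|\le\xi_1\|R_jU\|.\tag{5}$$

*Size of the sketch.* Let $V=R_jZG_j$. The induction hypothesis gives $\xi^{-3}\bar\omega_j/4\le k_j\le17\xi^{-3}\bar\omega_j$. For small $c_0$, Lemma A.3(b) yields
$$\|VV^T-\Sigma_j\|\le\xi,\qquad\big|\|V\|_F^2-\operatorname{tr}\Sigma_j\big|\le\xi\operatorname{tr}\Sigma_j .$$
In particular $\|V\|\le2$, so (5) gives $\|V_j-V\|\le2\xi_1$. Consequently
$$\|V_j-V\|_F\le2\xi_1\sqrt{k_j}=O\big(\sqrt{\xi\bar\omega_j}\big).$$
This proves the second part of (4) for small $c_0$.

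*The new term.* Since $\|V_j\|\le3$, another application of (5) gives
$$\|R_j^{-1/2}Y_j-R_j^{1/2}V\|\le3\xi_1+2\xi_1=5\xi_1 .$$
Using $H_j^{1/2}F_j=R_j^{3/2}$, we obtain
$$\big\|H_j^{1/2}\big(Y_jY_j^T/h_j-F_jZZ^TF_j\big)H_j^{1/2}\big\|\le\xi+20\xi_1+25\xi_1^2\le2\xi.\tag{6}$$
Let $B_j^*=I+\sum_{i=1}^jF_iZZ^TF_i$. Sum (6) over the levels $i\le j$ and use $H_i^{-1}\preceq H_j^{-1}$. This gives
$$-2c_0H_j^{-1}\preceq B_j-B_j^*\preceq2c_0H_j^{-1}.$$
For $c_0\le1/4000$, Lemma A.1 now gives the first part of (4).

Since $\tau\le h_J<2\tau$, we have $H_J^{-1}\preceq H(\tau)^{-1}\preceq2H_J^{-1}$, and (3) follows.

*Cost.* If $\lambda_k\le1/4$, then $\bar\lambda-\lambda_k\ge1/4$. By (A2) and $h_j\ge\tau$,
$$\operatorname{tr}\Sigma_j=\sum_k\frac{h_j^2\|Z^Tu_k\|^2}{(h_j+\bar\lambda-\lambda_k)^2}\le\min\{r,\ 16h_j^2\Phi(\tau)\}.$$
Both terms in the minimum are at least $1$, so $k_j=\tilde O(\min\{r,h_j^2\Phi(\tau)\})$. Each call of Prod thus costs $\tilde O(k_j\sigma^2/h_j^2)=\tilde O(\sigma^2\Phi(\tau))$. There are $2qJ=\tilde O(1)$ calls, and none if $\tau=1$. ∎

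**Proof of Lemma 3.2.** By (3) and $H\preceq H(\tau)\preceq(\tau/h)H$, the spectrum of $\mathcal A=B^{1/2}HB^{1/2}$ lies in $[h/(\kappa\tau),1]$. By (2), that of $\eta\mathcal A$ lies in $[2\alpha^2,1]$. Also $\|B\|\le1/\tau$.

Set $y_t=B^{-1/2}(x_t-H^{-1}w)$ and $v_t=(C_t-C)(x_t-x_0)$. Then
$$y_{t+1}=((1+\beta)I-\eta\mathcal A)y_t-\beta y_{t-1}+\eta B^{1/2}v_t .$$
In terms of the polynomials of Lemma A.2,
$$y_t=\varphi_t(\eta\mathcal A)y_0+\eta\sum_{i<t}\chi_{t-1-i}(\eta\mathcal A)B^{1/2}v_i .$$

Let $e_t=E\|\mathcal A^{1/2}y_t\|^2=E\|x_t-H^{-1}w\|_H^2$. The $v_i$ are martingale differences, and
$$E\|v_i\|^2\le\frac{\sigma^2}bE\|x_i-x_0\|^2\le\frac{2\sigma^2}{bh}(e_i+e_0).$$
The cross terms vanish in expectation, so Lemma A.2 gives
$$e_t\le8\beta^te_0+\frac{16\eta\sigma^2}{\tau bh}\sum_{i<t}\beta^{t-1-i}(e_i+e_0).$$
Since $1-\beta\ge\alpha$, (2) implies
$$\frac{16\eta\sigma^2}{\tau bh(1-\beta)}\le\frac{32\kappa\alpha\sigma^2}{bh^2}\le\frac1{80}.$$
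Induction gives $e_t\le9e_0$ for all $t$. Hence $e_m\le(8\exp(-6)+1/8)e_0\le e_0/4$. ∎

**Proof of Lemma 3.3.** Let $x^*=H^{-1}w$ and $e_0=\|x^{(0)}-x^*\|_H^2$. Among multiples of $w$, the vector $x^{(0)}$ is closest to $x^*$ in the $H$-norm. Comparing it with $w/(\bar\lambda+h-\lambda_1)$ in the eigenbasis gives $e_0\le2h^{-2}\|Pw\|^2$.

Regard $x^{(i)}$ as an infinite sequence independent of $L$. Lemma 3.2 gives $E\|x^{(i)}-x^*\|_H^2\le4^{-i}e_0$. The correction $v=2^L(x^{(p+L)}-x^{(p+L-1)})$ therefore satisfies
$$Ev=\sum_{i\ge1}E\big[x^{(p+i)}-x^{(p+i-1)}\big]=x^*-Ex^{(p)},$$
$$E\|v\|_H^2\le\sum_{i\ge1}2^i\cdot9\cdot4^{-p-i}e_0=9\cdot4^{-p}e_0 .$$
Thus $x^{(p)}+v$ is unbiased for $x^*$, with root mean square $H$-error at most $4\cdot2^{-p}\sqrt{e_0}$. The claim follows from $H\succeq hI$, $h+\Delta\le2h$ and $8\sqrt2\le12$. ∎

**Proof of Theorem 3.4.** Let $\gamma=\frac12\sqrt{\Delta/h}\le\frac12$. The eigenvalues of $M$ on $u_1^\perp$ lie in $(0,1]$. Its first eigenvalue is at least
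$$\frac{h+\Delta}{h+\Delta/2}\ge1+\frac{\Delta}{3h}\ge\cosh\gamma,$$
so it equals $\cosh\gamma_1$ for some $\gamma_1\ge\gamma$.

Write $w_1=Mw_0+v_0$ and $w_{s+1}=2Mw_s-w_{s-1}+v_s$. With $T_s$ and $U_s$ the Chebyshev polynomials of the first and second kind,
$$w_s=T_s(M)w_0+\sum_{i<s}U_{s-1-i}(M)v_i.\tag{7}$$
Let $\|\cdot\|_{L^2}$ denote the root mean square norm. By Lemma 3.3, each $v_i$ has conditional mean zero, and
$$\|v_i\|_{L^2}\le\zeta\|Pw_i\|_{L^2},\qquad\zeta=24\cdot2^{-p}h^{-1/2}.\tag{8}$$
The choice of $p$ ensures $8\zeta/\gamma^2\le768\cdot2^{-p}/\Delta\le1/(4\Theta)$.

On $[-1,1]$ we have $|T_s|\le1$ and $|U_{s-1}|\le s$. Hence
$$\|Pw_s\|\le\|Pw_0\|+\sum_{i<s}(s-i)\|v_i\|.\tag{9}$$
Put $z=e^{-\gamma/2}$, so that $1-z\ge\gamma/4$. The sums $\Xi_S=\sum_{i\le S}z^i\|v_i\|_{L^2}$ are finite by induction. By (8), (9) and Minkowski's inequality,
$$\Xi_S\le\zeta\Big(\frac{\|Pw_0\|}{1-z}+\frac{z\,\Xi_S}{(1-z)^2}\Big)\le\frac{4\zeta}\gamma\|Pw_0\|+\frac12\Xi_S .$$
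Letting $S\to\infty$, the random variable $\Gamma=\gamma^{-1}\sum_{i\ge0}z^i\|v_i\|$ satisfies
$$\|\Gamma\|_{L^2}\le\frac{\|Pw_0\|}{4\Theta}.\tag{10}$$

For $k\ge0$ we have $kz^k\le1/\gamma$. Moreover, $T_s(\cosh\gamma_1)\ge e^{s\gamma_1}/2$ and
$$0\le U_{s-1-i}(\cosh\gamma_1)=\frac{\sinh((s-i)\gamma_1)}{\sinh\gamma_1}\le\frac{e^{s\gamma_1}z^i}{2\gamma}.$$
Thus (9) and (7) give, for all $s$,
$$\|Pw_s\|\le e^{\gamma s/2}(\|Pw_0\|+\Gamma),\qquad|u_1^Tw_s|\ge\tfrac12e^{\gamma_1s}(|u_1^Tw_0|-\Gamma).\tag{11}$$

For (i), unbiasedness gives
$$E(u_1^Tw_s)^2\ge(Eu_1^Tw_s)^2\ge\tfrac14e^{2\gamma s}(u_1^Tw_0)^2 .$$
By (10) and (11), $E\|Pw_s\|^2\le\frac{25}{16}e^{\gamma s}\|Pw_0\|^2$. Dividing proves (i), since $\rho=e^{-\gamma}$.

For (ii), Markov's inequality and (10) show that $\Gamma\le\frac14\min\{\|Pw_0\|,|u_1^Tw_0|\}$ with probability at least $1-\delta$. On this event, (11) gives $\mathcal E(w_s)\le(10/3)^2e^{-\gamma s}\mathcal E(w_0)$ for all $s$. ∎

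**Proof of Corollary 3.5.** The choice of $b$ gives $m=O(\sqrt{\tau/h})$ and $bm=O(\sigma^2/h^2)$. By Theorem 3.4(ii), it suffices to take $s=\tilde O(\sqrt{h/\Delta}\log(1/\epsilon))$ outer steps with $p=\tilde O(1)$. The $s$ geometric variables $L$ sum to $O(s+\log(1/\delta))$ with probability $1-\delta$. There are thus $\tilde O(s)$ epochs, each with $m+1$ iterations and cost $n+bm$. The warm start adds one exact product per outer step.

Lemma 3.1 accounts for $B$. In each test of Proposition 4.1, we have $h'\ge h$, $\tau'/h'\le\tau/h$ and $\Phi(\tau')\le\Phi(\tau)$. The epochs are therefore no longer than $m$, and each test obeys the same bounds. A union bound, with $\delta$ divided by a constant, proves the general statement.

For the special cases, use $\tau^{-2}\le\Phi(\tau)\le5r\tau^{-2}$ with the following choices.

- For (a), take $h=\Delta$ and $\tau=\min\{1,\sqrt r\,\Delta\}$.
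- For (b), take $h=\tau=\Delta$.
- For (c), take $h=\max\{\Delta,\sigma/\sqrt n\}$ and $\tau=\min\{1,\max\{\Delta,\sigma\sqrt{r/Q}\}\}$. Here $h\le\tau$ because $\sigma^2\le n$ and $Q\le nr$. ∎

**Proof of Theorem 3.6.** Set
$$\tau=\min\Big\{1,\frac\sigma{20}\sqrt{\frac rQ}\Big\},\qquad f=\max\big\{6,\lceil10^3r\sqrt{\Delta/\tau}\rceil\big\}.$$
Since $\sqrt{\tau/\Delta}\ge D(Q)/\sqrt{20}$, it suffices to show $D+1\ge r/(200f)$. This is trivial unless $r\ge20$ and $f\le r$, which we now assume.

*The instance.* Let $W\sim\mathcal W_r(r+f)$ be a Wishart matrix, fix a unit vector $e$, and put $s_j=e^TW^{-j}e$. Lemma A.5 gives $E[1/s_1]=f+1$ and $Es_2\le5r/f^3$. By Markov's inequality and Lemma A.5(c), the event
$$s_1\ge\frac1{25f},\qquad s_2\le\frac{100r}{f^3},\qquad\|W\|\le9r\tag{12}$$
has probability at least $17/20$. Define
$$N=\frac{50f\,ee^T-W}{200r},\qquad C=\frac I2+\tau N,\qquad\hat C=\Big(\frac12-\frac\tau4\Big)I+\frac{\tau\iota}\pi\Big(N+\frac I4\Big),$$
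where $\iota$ is a Bernoulli variable with mean $\pi=\tau^2/\sigma^2$.

On (12), $\|N\|\le1/4$. Hence $\hat C\succeq0$, $E\hat C=C$ and $\|E\hat C^2\|\le\frac12+\frac12\sigma^2\le\sigma^2$. Since $N$ is negative definite on $e^\perp$, we have $\lambda_2\le1/2$. The test vector $W^{-1}e$ gives
$$\lambda_{\max}(N)\ge\frac{50fs_1^2-s_1}{200rs_2}\ge\frac{s_1}{200rs_2}\ge\frac{f^2}{5\cdot10^5r^2}\ge\frac\Delta\tau .$$
Thus $1/2+\Delta\le\lambda_1\le3/4$, and the instance is admissible.

A unit vector with $\mathcal E(w)\le\Delta$ has $w^TCw>\lambda_1-\Delta\ge1/2$. This means that
$$\frac{(e^Tw)^2}{w^TWw}>\frac1{50f}.\tag{13}$$

*The simulation.* An exact product, or a sampled product with $\iota=1$, can be answered with one product by $W$. A sampled product with $\iota=0$ needs none. For $c\le1/4$ there are at most $r/4$ exact products. The expected number of samples with $\iota=1$ is at most $\pi Q\le r/400$, so it exceeds $r/20$ with probability at most $1/20$.

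Simulate the algorithm, query its output in one more iteration, and abort before exceeding $r/2$ products by $W$. With probability at least $\frac{17}{20}\cdot\frac23-\frac1{20}>\frac12$, the span of the queries contains a vector satisfying (13). Lemma A.6 and Markov's inequality bound this probability by $100f(D+1)/r$. Hence $D+1\ge r/(200f)$. ∎

**Proof of Proposition 4.1.** We show that each test preserves $0\le\bar\lambda-\lambda_1\le g$, except with probability $3\delta_1$. Here $\delta_1$ is $\delta$ divided by three times the number of tests.

Run Algorithm 1 with failure probability $\delta_1$ and condition on its success. Set
$$\gamma=\tfrac12\sqrt{\Delta'/h'},\qquad S=\lceil\gamma^{-1}\log(8\sqrt d/\delta_1)\rceil,\qquad\Lambda=Se^{3\gamma S}.$$
Since $\Delta'>\Delta/3$, we have $S=\tilde O(\sqrt{h/\Delta})$. Also $0\preceq M\preceq(1+4\gamma^2)I\preceq\cosh(3\gamma)I$. Therefore $\|T_s(M)\|$ and $\|U_{s-1}(M)\|$ are at most $\Lambda$ for $s\le S$.

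Choose $p=\tilde O(1)$ so that $\zeta\le\delta_1/(2S\Lambda^2)$ in (8). Equations (7) and (8) do not require a gap. By induction they give $\|w_s\|_{L^2}\le2\Lambda$, and then $\|w_S-T_S(M)w_0\|_{L^2}\le\delta_1$. Except with probability $2\delta_1$, this difference has norm less than $1$ and the random start satisfies $|u_1^Tw_0|\ge\delta_1/\sqrt d$.

There are three cases.

- If $\bar\lambda-\lambda_1\ge2g/3$, then $\|M\|\le1$ and $\|w_S\|<2$. The estimate is decreased, as required.
- If $\bar\lambda-\lambda_1\le g/3$, then $\|M\|\ge\cosh\gamma$ and $\|w_S\|\ge\frac12e^{\gamma S}|u_1^Tw_0|-1\ge3$. The estimate is kept, as required.
- Otherwise, either decision preserves the invariant with $2g/3$ in place of $g$. ∎

### A.2 Technical Lemmas

**Lemma A.1.** *In the notation of the proof of Lemma 3.1, $\frac1{648}H_j^{-1}\preceq B_j^*\preceq10H_j^{-1}$.*

*Proof.* For $x\ge0$, let $s(x)=\sum_{i=1}^jh_i^3/(x+h_i)^4$. We have
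$$\frac{xh_i^3}{(x+h_i)^4}\le\frac{xh_i}{(x+h_i)^2}\le2\Big(\frac x{x+h_i}-\frac x{x+h_{i-1}}\Big),$$
so $xs(x)\le2$ by telescoping. Also $h_js(x)\le\sum_ih_j/h_i\le2$.

By (A2),
$$I+(C-I/8)\sum_iF_i^2\preceq B_j^*\preceq I+2\sum_iF_i^2 .$$
Both bounds are functions of $C$, so it suffices to consider one eigenvalue $\lambda$. Put $x=\bar\lambda-\lambda\in[0,1]$. The upper bound follows from $(x+h_j)(1+2s(x))\le10$.

For the lower bound, let $y=(x+h_j)(1+(\lambda-1/8)s(x))$.

- If $\lambda<1/8$, then $x>3/8$ and $s(x)\le16/3$, so $y\ge1/8$.
- If $\lambda\ge1/8$ and $x+h_j\ge1/4$, then $y\ge1/4$.
- If $x+h_j<1/4$, then $\lambda>1/4$, and some $1\le i\le j$ satisfies $h_i\le x+h_j<2h_i$. That term alone gives $(x+h_j)s(x)\ge1/81$, so $y\ge1/648$. ∎

**Lemma A.2.** *Let $0<\alpha\le1/2$, $\beta=(1-\alpha)^2$ and $2\alpha^2\le a\le1$. Let $\varphi_t(a)$ and $\chi_t(a)$ solve $y_{t+1}=(1+\beta-a)y_t-\beta y_{t-1}$, with $\varphi_{-1}=\varphi_0=\chi_0=1$ and $\chi_{-1}=0$. Then $\varphi_t^2\le8\beta^t$ and $a\chi_t^2\le8\beta^t$ for $t\ge0$.*

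*Proof.* We have
$$4\beta-(1+\beta-a)^2=(a-\alpha^2)\big((2-\alpha)^2-a\big)\ge a/2 .$$
Hence $1+\beta-a=2\sqrt\beta\cos\theta$ for an angle with $\sin^2\theta\ge a/8$. The solutions are
$$\chi_t=\beta^{t/2}\frac{\sin(t+1)\theta}{\sin\theta},\qquad\varphi_t=\beta^{t/2}\Big(\cos t\theta+\frac{\cos\theta-\sqrt\beta}{\sin\theta}\sin t\theta\Big).$$
The bound on $\chi_t$ is immediate. By Cauchy–Schwarz,
$$\varphi_t^2\le\beta^t\,\frac{1-2\sqrt\beta\cos\theta+\beta}{\sin^2\theta}=\frac{\beta^ta}{\sin^2\theta}\le8\beta^t.\qquad∎$$

**Lemma A.3** (known concentration bounds).

*(a) (Tropp, 2012, Theorem 1.6.) Let $A_i$ be independent centered $d\times k$ matrices with $\|A_i\|\le R$. If $\|\sum EA_iA_i^T\|$ and $\|\sum EA_i^TA_i\|$ are at most $v$, then*
$$\Pr\Big(\Big\|\sum A_i\Big\|\ge x\Big)\le(d+k)\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$

*(b) (Koltchinskii & Lounici, 2017; Laurent & Massart, 2000, Lemma 1.) Let $V$ have $k$ independent $N(0,\Sigma/k)$ columns, with $\|\Sigma\|\le2$. Let $\ell\ge1$ and $x=(\operatorname{tr}\Sigma+\ell)/k$. For an absolute constant $c_1$, with probability at least $1-3e^{-\ell}$,*
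$$\|VV^T-\Sigma\|\le c_1(\sqrt x+x),\qquad\big|\|V\|_F^2-\operatorname{tr}\Sigma\big|\le2(\sqrt x+x)\operatorname{tr}\Sigma .$$

**Lemma A.4.** *With probability at least $1-\delta'$, $\|\operatorname{Prod}(V,\nu)-CV\|\le\nu\|V\|$.*

*Proof.* By homogeneity, assume $\|V\|=1$. Let $\iota_i$ indicate the event $\|\hat Cv_i\|>2\sigma^2\|v_i\|/\nu$. Markov's inequality gives $E\iota_i\le\nu^2/(4\sigma^2)$. For unit vectors $x$ and $y$, Cauchy–Schwarz yields
$$\Big|E\sum_iy_i\iota_i\,x^T\hat Cv_i\Big|\le\big(E\|V^T\hat Cx\|^2\big)^{1/2}\Big(\sum_iy_i^2E\iota_i\Big)^{1/2}\le\frac\nu2 .$$
The bias therefore has norm at most $\nu/2$.

Let $N$ be the number of samples per column. The fluctuation is a sum of independent centered matrices, each with one nonzero column and norm at most $4\sigma^2/(\nu N)$. Its two variance matrices are bounded by $E[\hat CVV^T\hat C]/N$ and $\operatorname{diag}(E\|\hat Cv_i\|^2)/N$. Both have norm at most $\sigma^2/N$. By Lemma A.3(a), the fluctuation exceeds $\nu/2$ with probability at most $(d+k)\exp(-3N\nu^2/(40\sigma^2))\le\delta'$. ∎

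**Lemma A.5** (known Wishart facts; Muirhead, 1982, Section 3.2; von Rosen, 1988; Davidson & Szarek, 2001). *Let $\mathcal W_k(k+f)$ be the law of $GG^T$, where $G$ is a $k\times(k+f)$ standard Gaussian matrix. Let $S$ have this law, with $f\ge4$.*

*(a) For a unit vector $e$, $1/(e^TS^{-1}e)$ is chi-squared with $f+1$ degrees of freedom. Moreover,*
$$ES^{-1}=\frac I{f-1},\qquad ES^{-2}=\frac{k+f-1}{f(f-1)(f-3)}\,I .$$

*(b) Split $S$ into blocks of sizes $j$ and $k'=k-j$. Then $S_{11}\sim\mathcal W_j(k+f)$, and $S_{21}S_{11}^{-1/2}$ is standard Gaussian and independent of $S_{11}$. The Schur complement $S_{22}-S_{21}S_{11}^{-1}S_{12}$ has law $\mathcal W_{k'}(k'+f)$ and is independent of $(S_{11},S_{21})$.*

*(c) For $t\ge0$, $\Pr(\|G\|>\sqrt k+\sqrt{k+f}+t)\le e^{-t^2/2}$.*

**Lemma A.6.** *Let $W\sim\mathcal W_r(r+f)$ with $f\ge4$, and fix a unit vector $e$. Suppose a randomized algorithm makes at most $r/2$ products by $W$ in $D$ iterations. Let $\mathcal V$ be the span of its queries. Then*
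$$\psi=\max_{0\ne x\in\mathcal V}\frac{(e^Tx)^2}{x^TWx}$$
*satisfies $E\psi\le2D/r$, where $\psi=0$ if $\mathcal V=\{0\}$.*

*Proof.* Condition on the algorithm's random seed. We may assume that its queries are orthonormal. At any stage, completing the square gives, for $y\in\mathcal V^\perp$,
$$\max_{x\in\mathcal V}\big[2e^T(x+y)-(x+y)^TW(x+y)\big]=\psi+2a^Ty-y^TSy.\tag{14}$$
In blocks adapted to $\mathcal V\oplus\mathcal V^\perp$, we have $a=e_2-W_{21}W_{11}^{-1}e_1$, and $S$ is the Schur complement of $W_{11}$. The answers so far determine $\psi$ and $a$. Initially $\psi=0$, $a=e$ and $S=W$.

We claim that, given the answers, $S\sim\mathcal W_k(k+f)$ with $k=\dim\mathcal V^\perp$. Suppose this holds before an iteration. The new queries span a subspace of $\mathcal V^\perp$ determined by the past. By rotation invariance, we may take it as the first block of coordinates. Given the past, the new answers are equivalent to $(S_{11},S_{21})$. Maximizing (14) over this block gives
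$$\psi^+=\psi+a_1^TS_{11}^{-1}a_1,\qquad a^+=a_2-S_{21}S_{11}^{-1}a_1,\qquad S^+=S_{22}-S_{21}S_{11}^{-1}S_{12}.$$
Lemma A.5(b) proves the claim for $S^+$.

Let $k'\ge r/2$ be the remaining dimension. Conditionally on the past, Lemma A.5(a) and (b) give
$$E[\psi^+-\psi]=\frac{\|a_1\|^2}{k'+f-1}\le\frac{2\|a\|^2}r,$$
$$E\|a^+\|^2=\|a_2\|^2+\frac{k'}{k'+f-1}\|a_1\|^2\le\|a\|^2 .$$
Thus $E\|a\|^2\le1$ at every stage. Each iteration increases $E\psi$ by at most $2/r$, however many queries it contains. ∎
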